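# A short convergence proof for the stochastic alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Azadi & Sra (2014): for a strongly convex loss, the stochastic alternating direction method of multipliers (SADMM) with weighted averaging converges at rate $O(1/k)$. We give a short proof. Comparing each subproblem's minimizer with the solution yields two inequalities, whose sum is the Pythagorean inequality for a projection, up to the regularizer and a telescoping term. The usual argument for projected stochastic subgradients then applies. The same lemma handles the accelerated method for smooth losses. The bound printed by Azadi & Sra is false as stated, because of an index shift and its constants. We give counterexamples to both and prove the corrected bound for the same algorithm, stepsizes, averages and assumptions.

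## 1. Introduction

This paper concerns the linearly constrained stochastic program

$$\min\ f(x)+h(y)\quad\text{s.t.}\quad Ax+By=b,\quad x\in\mathcal X,\ y\in\mathcal Y. \tag{1}$$

Here $f(x)=\mathbb E[F(x,\xi)]$ and $h$ are closed convex functions, $\mathcal X$ and $\mathcal Y$ are compact convex sets, and $(x^*,y^*)$ is a solution with finite value. The loss $f$ is accessible only through stochastic subgradients.

SADMM (Ouyang et al., 2013; Suzuki, 2013) solves (1) by updating $x$ and $y$ in turn. Its first analyses gave the rate $O(\log k/k)$ for strongly convex $f$. Azadi & Sra (2014, Thm. 2) removed the logarithm by weighting the iterates. Their analysis goes through a primal-dual variational inequality. We show that it can be done with little more than the proof for the stochastic subgradient method.

**Contributions.** We provide:

- A short proof of the $O(1/k)$ theorem (Thm. 2). It uses no variational inequality, first-order optimality conditions or test multiplier, and no cross term between the two blocks has to be estimated.
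- A proof, from the same lemma, of the accelerated bound for smooth $f$ (Thm. 4).
- Two examples (§4) showing that the printed $O(1/k)$ bound must be corrected. The rate and the stochastic term $2G^2/(\mu(k+1))$ are unaffected.

## 2. Background

At iteration $j$, SADMM draws a stochastic subgradient $g_j$ at $x_j$ and forms

$$\langle g_j,x\rangle+h(y)-\langle\lambda_j,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2+\tfrac1{2\eta_j}\|x-x_j\|^2, \tag{2}$$

where $\beta>0$ and all norms are Euclidean. It minimizes (2) over $x$, then over $y$, and then updates the multiplier. In the notation of §3, the bound printed by Azadi & Sra is

$$\mathbb E\big[f(\bar x_k)-f(x^*)+h(\bar y_k)-h(y^*)+\rho\|A\bar x_k+B\bar y_k-b\|\big]\le\frac{2G^2}{\mu(k+1)}+\frac{\beta D_{\mathcal Y}^2}{2(k+1)}+\frac{2\rho^2}{\beta(k+1)}. \tag{3}$$

Their one-step lemma is the strongly convex version of Lemma 1 of Ouyang et al. (2012), whose written proof is our point of comparison. That proof starts from the optimality conditions of both subproblems. It expands the proximal term, the multiplier term and a cross term $\langle A(x-x_{j+1}),B(y_j-y_{j+1})\rangle$ by three separate identities, and applies Young's inequality. The resulting variational inequality is then averaged and maximized over a test multiplier.

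The shortest analysis of deterministic ADMM that we know is by Lu & Yang (2023). They merge these identities by deriving, from the optimality conditions, a proximal-point inclusion with a semidefinite block matrix. Their bounds retain the test multiplier. They use a fixed metric and uniform weights, so they do not cover (3). The recent stochastic analysis of Deng et al. (2026), for a different method and smooth $f$, also works with optimality conditions, cross terms and a test multiplier.

Several of our ingredients are known. The weights and the telescoping of distances come from Lacoste-Julien et al. (2012). Our energy $V$ is the usual ADMM Lyapunov function (Boyd et al., 2011, App. A), centered at the zero multiplier. Inequality (7) is a case of the three-point property (Chen & Teboulle, 1993; Tseng, 2008). Separate bounds on objective and feasibility appear in Wang & Banerjee (2012) and in Davis & Yin (2014), who obtain ergodic feasibility by telescoping. The acceleration argument follows Tseng (2008) and Lan (2012).

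Our contribution is the arrangement (8)–(9), in which the two half-steps are linked by one quantity that cancels. That quantity is the squared norm of the Douglas–Rachford variable (see Eckstein & Bertsekas, 1992), although no splitting theory is needed.

## 3. SADMM

We work under the assumptions of Azadi & Sra:

1. Strongly convex case: $s_j:=\mathbb E[g_j\mid\text{past}]\in\partial f(x_j)$ and $\mathbb E\|g_j\|^2\le G^2$.
2. Smooth case: the stochastic gradients are conditionally unbiased, with mean squared error at most $\sigma^2$.
3. The sets $\mathcal X,\mathcal Y$ are compact, and $\|\lambda_j\|\le\rho$ for all $j\ge0$.

Put $D_{\mathcal Y}:=\sup_{y\in\mathcal Y}\|B(y-y^*)\|$. The algorithms and theorems below are invariant under translating the variables and adding constants to $f$ and $h$. In Lemma 1 and in all proofs we therefore assume

$$x^*=0,\qquad y^*=0,\qquad b=0,\qquad f(0)=h(0)=0. \tag{4}$$

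For $\eta>0$, define the *sweep* $(x^+,y^+,\lambda^+)=S_\eta(u,y,\lambda)$ by

$$\begin{aligned}
x^+&=\operatorname*{argmin}_{x\in\mathcal X}\ \Big\{-\langle\lambda,Ax\rangle+\tfrac\beta2\|Ax+By-b\|^2+\tfrac1{2\eta}\|x-u\|^2\Big\},\\
y^+&\in\operatorname*{argmin}_{v\in\mathcal Y}\ \Big\{h(v)+\tfrac1{2\beta}\|\lambda-\beta(Ax^++Bv-b)\|^2\Big\},\\
\lambda^+&=\lambda-\beta(Ax^++By^+-b).
\end{aligned}\tag{5}$$

For $u=x_j-\eta_jg_j$, these two objectives differ from the restrictions of (2) only by constants. An SADMM iteration is thus a subgradient step followed by a sweep.

### 3.1. SADMM for strongly convex $f$

Alg. 1 is Algorithm 2 of Azadi & Sra, with their stepsizes.

> **Algorithm 1: SADMM for $\mu$-strongly convex $f$**
>
> Start from $x_0\in\mathcal X$, $y_0\in\mathcal Y$ and $\lambda_0$. For $j\ge0$:
> 1. Draw $g_j$ at $x_j$ and set $\eta_j=\frac{2}{\mu(j+2)}$.
> 2. $(x_{j+1},y_{j+1},\lambda_{j+1})\leftarrow S_{\eta_j}(x_j-\eta_jg_j,\ y_j,\ \lambda_j)$.

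Define the energy

$$V(y,\lambda):=\tfrac\beta2\|By\|^2+\tfrac1{2\beta}\|\lambda\|^2,\qquad V_j:=V(y_j,\lambda_j).$$

If $x^+$ were the projection of $u$ onto a convex set containing $0$, we would have $\|x^+\|^2+\|x^+-u\|^2\le\|u\|^2$. A sweep satisfies almost the same inequality.

**Lemma 1.** *Under (4), every sweep satisfies*

$$h(y^+)+V(y^+,\lambda^+)+\frac{\|x^+\|^2+\|x^+-u\|^2}{2\eta}\ \le\ V(y,\lambda)+\frac{\|u\|^2}{2\eta}. \tag{6}$$

*Proof.* Let $\Phi$ be a convex function plus a quadratic form $Q$, and let $v$ minimize $\Phi$ over a convex set containing $0$. For $0<t<1$,

$$\Phi(v)\le\Phi(tv)\le t\Phi(v)+(1-t)\Phi(0)-t(1-t)Q(v).$$

Subtract $t\Phi(v)$, divide by $1-t$, and let $t\to1$ to get

$$\Phi(v)+Q(v)\le\Phi(0). \tag{7}$$

Apply (7) to the $x$-step, where $Q(x)=\frac\beta2\|Ax\|^2+\frac1{2\eta}\|x\|^2$. Drop $\frac\beta2\|Ax^++By\|^2$ on the left and add $\frac1{2\beta}\|\lambda\|^2$ to both sides:

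$$\frac{\|\lambda-\beta Ax^+\|^2}{2\beta}+\frac{\|x^+\|^2+\|x^+-u\|^2}{2\eta}\le V(y,\lambda)+\frac{\|u\|^2}{2\eta}. \tag{8}$$

For the $y$-step, $Q(v)=\frac\beta2\|Bv\|^2$, and (7) reads

$$h(y^+)+V(y^+,\lambda^+)\le\frac{\|\lambda-\beta Ax^+\|^2}{2\beta}. \tag{9}$$

Add (8) and (9). ∎

Fix $k\ge1$ and let $w_j:=\frac{2j}{k(k+1)}$. Sums without limits run over $1\le j\le k$, so $\sum w_j=1$. Set

$$\bar x_k:=\sum w_jx_{j-1},\qquad\bar y_k:=\sum w_jy_j,\qquad\hat x_k:=\sum w_jx_j. \tag{10}$$

The first two averages are those of Azadi & Sra, and the third is $\bar x_k$ shifted by one step. For any sequence of numbers or vectors $a_j$, summation by parts gives

$$\sum w_j(a_{j-1}-a_j)=\frac2{k+1}\Big(\frac{a_0+\dots+a_{k-1}}k-a_k\Big). \tag{11}$$

We state the theorem with the residual measured at each of the two $x$-averages.

**Theorem 2.** *Let $f$ be $\mu$-strongly convex and run Alg. 1 under Assumptions 1 and 3. Write $\varepsilon_k:=f(\bar x_k)-f(x^*)+h(\bar y_k)-h(y^*)$ and $r_0:=Ax_0+By_0-b$. For every $k\ge1$,*

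$$\mathbb E\big[\varepsilon_k+\rho\|A\hat x_k+B\bar y_k-b\|\big]\le\frac{2G^2}{\mu(k+1)}+\frac{\beta D_{\mathcal Y}^2}{k+1}+\frac{4\rho^2}{\beta(k+1)}, \tag{12}$$

$$\mathbb E\big[\varepsilon_k+\rho\|A\bar x_k+B\bar y_k-b\|\big]\le\frac{2G^2}{\mu(k+1)}+\frac{\beta D_{\mathcal Y}^2+4\rho D_{\mathcal Y}+5\rho^2/\beta}{k+1}+\frac{2\rho\|r_0\|}{k(k+1)}. \tag{13}$$

*Proof. Objective.* In (6), drop $\|x^+-u\|^2$ and expand $\|u\|^2=\|x_j-\eta_jg_j\|^2$:

$$\langle g_j,x_j\rangle+h(y_{j+1})\le V_j-V_{j+1}+\tfrac{\mu(j+2)}4\big(\|x_j\|^2-\|x_{j+1}\|^2\big)+\tfrac{\|g_j\|^2}{\mu(j+2)}.$$

Strong convexity gives $\mathbb E\langle g_j,x_j\rangle=\mathbb E\langle s_j,x_j\rangle\ge\mathbb E[f(x_j)+\frac\mu2\|x_j\|^2]$. Hence

$$\mathbb E[f(x_j)+h(y_{j+1})]\le\mathbb E\Big[V_j-V_{j+1}+\tfrac\mu4\big(j\|x_j\|^2-(j+2)\|x_{j+1}\|^2\big)\Big]+\tfrac{G^2}{\mu(j+2)}.$$

Multiply by $w_{j+1}$ and sum over $0\le j<k$. The distance terms are successive differences of a multiple of $j(j+1)\|x_j\|^2$, and their sum is nonpositive. By convexity,

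$$\mathbb E\,\varepsilon_k\le\mathbb E\sum w_j\big[f(x_{j-1})+h(y_j)\big]\le\frac{2G^2}{\mu(k+1)}+\mathbb E\sum w_j(V_{j-1}-V_j). \tag{14}$$

*Energy and residual.* Let $t=\|\lambda_k\|$. The multiplier update says $Ax_j+By_j=(\lambda_{j-1}-\lambda_j)/\beta$. Applying (11) to $V_j$ and to $\lambda_j$ gives

$$\sum w_j(V_{j-1}-V_j)\le\frac{\beta D_{\mathcal Y}^2+(\rho^2-t^2)/\beta}{k+1},\qquad\|A\hat x_k+B\bar y_k\|\le\frac{2(\rho+t)}{\beta(k+1)}. \tag{15}$$

Since $\rho^2-t^2+2\rho(\rho+t)=4\rho^2-(\rho-t)^2$, (14) and (15) prove (12).

*Unshifted residual.* Put $a_j=\lambda_{j-1}/\beta-By_j$, with $\lambda_{-1}:=\lambda_0$. Then $Ax_{j-1}+By_j=a_{j-1}-a_j$, except that $r_0$ must be added on the right when $j=1$. As $\|a_j\|\le\rho/\beta+D_{\mathcal Y}$, (11) gives

$$\|A\bar x_k+B\bar y_k\|\le\frac{4(\rho/\beta+D_{\mathcal Y})}{k+1}+\frac{2\|r_0\|}{k(k+1)}. \tag{16}$$

Together with (14) and the first half of (15), this proves (13). ∎

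Nothing is lost relative to the longer route. The one-step lemma of Azadi & Sra pairs $f(x_j)$ with the residual at $x_{j+1}$. Summing it with the weights $w_{j+1}$, and bounding its constraint and multiplier distances by $D_{\mathcal Y}$ and $2\rho$, gives exactly (12). Our proof also bounds the residuals on their own, on every sample path.

The objective and the residual can also be evaluated at a common point with no dependence on $r_0$.

**Corollary 3.** *Inequality (12) holds with $f(\hat x_k)$ in place of $f(\bar x_k)$ and $3G^2$ in place of $2G^2$.*

*Proof.* Strong convexity gives

$$f(x_k)-f(x_j)\le\langle s_k,x_k-x_j\rangle-\tfrac\mu2\|x_k-x_j\|^2\le\tfrac1{2\mu}\|s_k\|^2.$$

By (11) and $\mathbb E\|s_k\|^2\le G^2$, we get $\mathbb E\sum w_j[f(x_j)-f(x_{j-1})]\le\frac{G^2}{\mu(k+1)}$. Add this to the second inequality of (14), then use convexity and (15). ∎

### 3.2. SADMM for smooth $f$

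Now let $f$ be convex with $L$-Lipschitz gradient. Alg. 2 is Algorithm 3 of Azadi & Sra with their choices $\theta_j=1$ and $\gamma_j=2/(j+1)$. We number the iterations from $1$, so that every $\gamma_j$ lies in $(0,1]$, and give index $j$ to the output of iteration $j$.

> **Algorithm 2: SADMM for smooth $f$**
>
> Choose $0<\alpha_1\le\alpha_2\le\cdots$. Start from $x_0=z_0\in\mathcal X$, $y_0\in\mathcal Y$ and $\lambda_0$. For $j\ge1$:
> 1. Set $\gamma_j=\frac2{j+1}$ and $\tau_j=\frac1{\gamma_j(L+\alpha_j)}$.
> 2. Draw $g_j$ at $p_j=(1-\gamma_j)x_{j-1}+\gamma_jz_{j-1}$.
> 3. $(z_j,y_j,\lambda_j)\leftarrow S_{\tau_j}(z_{j-1}-\tau_jg_j,\ y_{j-1},\ \lambda_{j-1})$.
> 4. $x_j\leftarrow(1-\gamma_j)x_{j-1}+\gamma_jz_j$.

The weights printed for this method sum to $1-\frac2{(k+1)(k+2)}$ and so do not define an average. We use $w_j$ instead. Set $\bar z_k:=\sum w_jz_j$, $\bar y_k:=\sum w_jy_j$ and $R:=\sup_{x\in\mathcal X}\|x-x^*\|$.

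**Theorem 4.** *Run Alg. 2 under Assumptions 2 and 3, and let*

$$e_k:=\mathbb E\big[f(x_k)-f(x^*)+h(\bar y_k)-h(y^*)+\rho\|A\bar z_k+B\bar y_k-b\|\big].$$

*For every $k\ge1$,*

$$\frac{e_k}{\gamma_k^2}\le\frac{(L+\alpha_k)R^2}2+\frac{\beta(k+1)}4D_{\mathcal Y}^2+\frac{k+1}\beta\rho^2+\frac12\sum\frac{\sigma^2}{\gamma_j^2\alpha_j}.$$

Each term on the right is at most its counterpart in Theorem 5 of Azadi & Sra. The proof, given in Supplement A, combines Lemma 1 and (15) with the standard accelerated gradient estimate. Substituting for $\alpha_j$ and using $\sum\sqrt{j+1}\le(k+1)^{3/2}$ yields the rate.

**Corollary 5.** *If $\sigma,c>0$ and $\alpha_j=c^{-1}\sigma(j+1)^{3/2}$, then*

$$e_k\le\frac{2LR^2}{(k+1)^2}+\frac{\beta D_{\mathcal Y}^2+4\rho^2/\beta}{k+1}+\frac{\sigma(2R^2/c+c/2)}{\sqrt{k+1}}.$$

## 4. Counterexamples

The following examples explain why Thm. 2 differs from (3). Both use $\mathcal X=[-1,1]$, $f(x)=\frac\mu2x^2$, $h=0$, $b=0$, $\beta=1$ and exact gradients. In particular, $G=\mu$ is admissible.

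### 4.1. The initial residual is necessary

Take $\mu=1$, $A=a>0$, $B=1$ and $\mathcal Y=\{0\}$. Start from $x_0=1$ and $y_0=\lambda_0=0$. Then $x_0-\eta_0g_0=0$, so all later iterates and multipliers vanish, and $\rho=1$ is admissible.

Since $\bar x_k=\frac2{k(k+1)}$, the left side of (3) is at least

$$\frac{2a}{k(k+1)}=\frac{2\rho\|r_0\|}{k(k+1)}.$$

The right side does not depend on $a$. Thus, for every $k$, (3) fails for large $a$, whatever its numerical constants. The last term of (13) is necessary, including its coefficient.

### 4.2. The printed constants are too small

Fix a large $k$, let $\theta=4/k$, and identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal Y=[-1,1]$, $Ax=e^{i\theta}x$ and $By=y$. Start from $x_0=0$, a real $y_0$ and an imaginary $\lambda_0$ with $|y_0+\lambda_0|=1$.

Here $D_{\mathcal Y}=1$, and Supplement B shows that $\rho=1$ is admissible. The right side of (3) is then $(2\mu+\frac52)/(k+1)$, and the objective error is nonnegative. Supplement B also shows that, as $\mu\to0$ and then $k\to\infty$,

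$$(k+1)\|A\bar x_k+B\bar y_k\|\to\tfrac12\sqrt{18-2\cos4-8\sin4}=2.518\ldots>\tfrac52. \tag{17}$$

This holds for every such start, including the feasible one $y_0=0$, $\lambda_0=i$. For a suitable start it also holds with $\hat x_k$ in place of $\bar x_k$. So neither a feasible start nor the index shift restores the constants in (3).

## 5. Conclusions and future work

An ADMM sweep obeys the inequality of a projection, up to the regularizer and a bounded energy that telescopes. This reduces both the strongly convex and the accelerated analysis of SADMM to their familiar projected-gradient counterparts.

We have not determined the best constants in the $O(1/k)$ terms of (12) and (13); §4.2 only rules out the printed ones. We have also kept the assumption that the multipliers are bounded. It would be useful to know whether an equally short proof can avoid it.

## Supplement

### A. Proof of Theorem 4

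Let $d_j=z_j-z_{j-1}$ and $\delta_j=g_j-\nabla f(p_j)$. Expanding the squares in (6), with $u=z_{j-1}-\tau_jg_j$, gives

$$\langle g_j,z_j\rangle+h(y_j)\le V_{j-1}-V_j+\tfrac{\gamma_j(L+\alpha_j)}2\big(\|z_{j-1}\|^2-\|z_j\|^2-\|d_j\|^2\big).$$

Let $\ell\le f$ be the linearization of $f$ at $p_j$. Since $x_j-p_j=\gamma_jd_j$ and $\ell(0)\le0$,

$$f(x_j)\le\ell(x_j)+\tfrac{L\gamma_j^2}2\|d_j\|^2\le(1-\gamma_j)f(x_{j-1})+\gamma_j\langle\nabla f(p_j),z_j\rangle+\tfrac{L\gamma_j^2}2\|d_j\|^2.$$

Divide this by $\gamma_j$ and add the previous inequality. Using $\mathbb E\langle\delta_j,z_{j-1}\rangle=0$ and $-\langle\delta_j,d_j\rangle-\frac{\gamma_j\alpha_j}2\|d_j\|^2\le\frac{\|\delta_j\|^2}{2\gamma_j\alpha_j}$, we obtain

$$\mathbb E\Big[\tfrac{j+1}2f(x_j)-\tfrac{j-1}2f(x_{j-1})+h(y_j)\Big]\le\mathbb E\Big[V_{j-1}-V_j+\tfrac{L+\alpha_j}{j+1}\big(\|z_{j-1}\|^2-\|z_j\|^2\big)\Big]+\tfrac{\sigma^2}{2\gamma_j\alpha_j}.$$

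Multiply by $w_j$ and sum. The terms are handled as follows.

- The $f$-terms telescope to $f(x_k)$, and $\sum w_jh(y_j)\ge h(\bar y_k)$.
- The coefficients $c_j=w_j\frac{L+\alpha_j}{j+1}$ are nondecreasing, and $0\le\|z_j\|^2\le R^2$. The distance terms therefore total at most $c_kR^2=\gamma_k^2(L+\alpha_k)R^2/2$.
- From $\frac jk\le\frac{j+1}{k+1}$ we get $w_j\le\gamma_k^2/\gamma_j$. The noise terms therefore total at most $\frac{\gamma_k^2}2\sum\frac{\sigma^2}{\gamma_j^2\alpha_j}$.
- The bounds (15) use only the multiplier update and Assumption 3, so they hold with $\bar z_k$ in place of $\hat x_k$. The energy terms plus $\rho\|A\bar z_k+B\bar y_k\|$ therefore total at most $(\beta D_{\mathcal Y}^2+4\rho^2/\beta)/(k+1)$.

Dividing by $\gamma_k^2=4/(k+1)^2$ completes the proof. ∎

### B. Verification of §4.2

*The multipliers are bounded.* At iteration $j$ we have $u=\frac j{j+2}x_j$. Lemma 1 gives

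$$V_{j+1}+\tfrac{\mu(j+2)}4x_{j+1}^2\le V_j+\tfrac{\mu j^2}{4(j+2)}x_j^2\le V_j+\tfrac{\mu(j+1)}4x_j^2.$$

Since $x_0=0$, it follows that $V_j\le V_0=\frac12$. Hence $|\lambda_j|\le1$ for all $j$ and all $\mu>0$.

*The limit $\mu\to0$.* Each subproblem minimizes over $[-1,1]$ a scalar quadratic with second derivative at least $1$. The first $k$ iterates therefore converge, as $\mu\to0$, to those of (5) without the term $\frac1{2\eta}\|x-u\|^2$.

For this limiting iteration put $\zeta_j=y_j+\lambda_j$. By induction, $\lambda_j$ is imaginary, $|\zeta_j|\le1$, the unconstrained minimizers lie in $[-1,1]$, and

$$x_{j+1}=-\operatorname{Re}(e^{i\theta}\zeta_j),\qquad y_{j+1}=\operatorname{Re}(\lambda_j-e^{i\theta}x_{j+1}),\qquad\zeta_{j+1}=\lambda_j-e^{i\theta}x_{j+1}=e^{i\theta}\cos\theta\;\zeta_j.$$

*The limit $k\to\infty$.* With $\theta=4/k$, we have $\zeta_j=e^{4ij/k}\zeta_0+O(1/k)$ uniformly for $j\le k$. Therefore

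$$Z_k:=\frac{\zeta_0+\dots+\zeta_{k-1}}k-\zeta_k\ \longrightarrow\ Z:=\Big(\frac{e^{4i}-1}{4i}-e^{4i}\Big)\zeta_0,\qquad|Z|=\tfrac14\sqrt{18-2\cos4-8\sin4}.$$

The sequence used for (16) is $a_j=\lambda_{j-1}-y_j=-\overline{\zeta_j}+O(1/k)$, where the overline denotes complex conjugation. By (11),

$$(k+1)(A\bar x_k+B\bar y_k)=-2\overline{Z_k}+O(1/k),$$

which proves (17).

Likewise, (11) applied to $\lambda_j=i\operatorname{Im}\zeta_j$ gives $(k+1)(A\hat x_k+B\bar y_k)=2i\operatorname{Im}Z_k$. Choosing the unit number $\zeta_0$ so that $Z$ is imaginary proves (17) for $\hat x_k$. ∎
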